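# SHARP LAST-ITERATE BOUNDS FOR A TWO-STEP INERTIAL METHOD FOR MONOTONE VARIATIONAL INEQUALITIES OVER BOUNDED SPLIT FEASIBILITY SETS

Claude

*Autonomous unpublished manuscript*

**KEYWORDS**

Split feasibility problem; Monotone variational inequality; Two-step inertia; Last iterate; Lower bound

**ABSTRACT**

The relaxed inertial method of Anh and Thang uses a strongly monotone operator to select a solution of a split feasibility problem. We ask how far this hypothesis can be weakened when the first constraint set is bounded. For merely monotone Lipschitz operators, their method can fail for every admissible choice of parameters. We therefore study the same iteration with constant inertial coefficients $\theta\ge0$ and $-\mu\le0$, weights $\alpha_k=k^{-s}$ with $s>0$, and sufficiently small constant feasibility steps. The error of its last iterate tends to zero on every such problem if and only if $(1+\theta)/3<\mu<1$ and $s\le1/2$. The error is the larger of the variational gap and the squared infeasibility. Its exact worst-case order is $N^{-\min\{s,1/2-s\}}$ for $s<1/2$ and $(\log N)^{-1/2}$ for $s=1/2$. No averaging or constraint qualification is needed. A further example shows that the constant step cannot be replaced by the self-adaptive one.

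## 1. Introduction

Throughout, $C_1$ and $C_2$ are closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $F_2:H_1\to H_2$ is bounded and linear. The split feasibility problem [1] asks for a point of
$$\Gamma=\{x\in C_1: F_2x\in C_2\}.$$
Given $A:H_1\to H_1$, one can select among these points through the problem
$$\text{find } x^*\in\Gamma \text{ such that } \langle Ax^*,z-x^*\rangle\ge0\quad\forall z\in\Gamma. \tag{VIP}$$

For strongly monotone Lipschitz $A$, Yamada's hybrid steepest descent method [2] solves (VIP) without projecting onto $\Gamma$. Anh and Thang [3] proposed a version with two inertial terms. When its relaxation parameters are constant, it reduces to
$$\begin{cases}w^k=x^k-\alpha_kAx^k+\theta_k(x^k-x^{k-1})+\delta_k(x^{k-1}-x^{k-2}),\\ x^{k+1}=w^k-\gamma_1(I-P_{C_1})w^k-\gamma_{2,k}F_2^*(I-P_{C_2})F_2w^k.\end{cases}\tag{1}$$
Here $\alpha_k\in(0,1)$ tends to zero. The coefficients $\theta_k\ge0\ge\delta_k$ obey the safeguard
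$$|\theta_k|\|x^k-x^{k-1}\|\le\eta_k,\qquad|\delta_k|\|x^{k-1}-x^{k-2}\|\le\eta_k,\qquad\eta_k/\alpha_k\to0,\tag{2}$$
and the second step size is self-adaptive:
$$\gamma_{2,k}=q\,\frac{\|(I-P_{C_2})F_2w^k\|^2}{\|F_2^*(I-P_{C_2})F_2w^k\|^2}.\tag{3}$$

Merely monotone $A$ has been treated by other means. The penalty schemes of [4] converge ergodically under a summability condition involving the penalty function. The regularized extragradient methods of [5], [6] have rates for averaged iterates. The fast diagonal methods of [7] address last-iterate estimates for the lower-level residual. Failure of the last iterate for a class of single-step primal methods is shown in [8]. In single-level problems, negative momentum stabilizes alternating descent–ascent [9], [10], and complex momentum stabilizes simultaneous updates in bilinear games [11].

In this article we determine what iteration (1) can do for monotone Lipschitz $A$ and bounded $C_1$.

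- With constant inertia, small constant steps and $\alpha_k=k^{-s}$, we find the exact range of inertial coefficients and exponents for which the last iterate succeeds. We also find its exact worst-case rate (Theorems 3.1 and 3.2).
- The safeguard (2) and the rule (3) each destroy this convergence (Propositions 3.2 and 3.3).

The rates are sharp for this iteration, not among all methods. For instance, the averages in [6] have faster rates. Our step sizes require an upper bound on $\|F_2\|$ but no information about $A$.

The main difficulty is that the damping produced by inertia is only of order $\alpha_k^2$. Without a constraint qualification, comparing $x^k$ with a solution produces larger errors than this. We compare $x^k$ with $x^{k-j}$ instead, for a long lag $j$.

Several ingredients are borrowed. Lemma 3.1 is a frequency-domain dissipativity argument of the kind used in [12]. Comparing consecutive projection steps is a device from [13]. Combining an averaged bound with a monotone residual, and using slow rotations for lower bounds, are standard in last-iterate analysis [14], [15].

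## 2. Preliminaries

We use three known facts and one identity.

**Lemma 2.1** (see [16, Theorem 2.1.5]). If $f$ is convex and $\nabla f$ is $\lambda$-Lipschitz, then for all $w,w'$,
$$\frac1{2\lambda}\|\nabla f(w')-\nabla f(w)\|^2\le f(w')-f(w)-\langle\nabla f(w),w'-w\rangle\le\frac\lambda2\|w'-w\|^2.$$

**Lemma 2.2** (Minty; see [17]). For continuous monotone $A$, a point $x^*\in\Gamma$ solves (VIP) if and only if $\langle Az,z-x^*\rangle\ge0$ for all $z\in\Gamma$.

**Lemma 2.3** (Fejér–Riesz). A nonnegative cosine polynomial of degree at most two equals $|p_0+p_1e^{\mathrm it}+p_2e^{2\mathrm it}|^2$ for some real $p_0,p_1,p_2$.

A linear recursion with constant coefficients is *stable* if its characteristic roots lie in the open unit disc. Its response to an input is then a convolution with a geometrically decaying sequence. This map is bounded on $\ell^2$ and on sequences of order $O(k^{-s})$.

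For $\theta,\mu\ge0$, put $a=1-\theta+\mu$ and $m=3\mu-1-\theta$. For a sequence $u=\{u^k\}$, write $\dot u^k=u^k-u^{k-1}$ and
$$\mathcal Lu^k=\dot u^{k+1}-\theta\dot u^k+\mu\dot u^{k-1},\qquad D_k(u)=\|\dot u^{k+1}\|^2+\|\dot u^k\|^2+\|\dot u^{k-1}\|^2,$$
$$\Phi_k(u)=\|u^k\|^2-\theta\|u^{k-1}\|^2+\mu\|u^{k-2}\|^2-\|\dot u^k\|^2-2\mu\|\dot u^{k-1}\|^2.$$
On constant sequences, $\Phi_k(u)=a\|u^k\|^2$.

**Lemma 2.4.** Every sequence satisfies
$$2\langle\mathcal Lu^k,u^k\rangle=\Phi_{k+1}(u)-\Phi_k(u)+m\|\dot u^k\|^2-\mu\|\dot u^k-\dot u^{k-1}\|^2.\tag{4}$$

*Proof.* Add the following identities with weights $1,-\theta,\mu$:
$$\begin{aligned}2\langle\dot u^{k+1},u^k\rangle&=\|u^{k+1}\|^2-\|u^k\|^2-\|\dot u^{k+1}\|^2,\\ 2\langle\dot u^k,u^k\rangle&=\|u^k\|^2-\|u^{k-1}\|^2+\|\dot u^k\|^2,\\ 2\langle\dot u^{k-1},u^k\rangle&=\|u^{k-1}\|^2-\|u^{k-2}\|^2+2\|\dot u^{k-1}\|^2+\|\dot u^k\|^2-\|\dot u^k-\dot u^{k-1}\|^2.\qquad\blacksquare\end{aligned}$$

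## 3. Main results

### 3.1. Algorithm and convergence

By a *problem* we mean data with $\Gamma\ne\varnothing$, $C_1$ bounded, and $A$ monotone and $\ell$-Lipschitz on $H_1$, together with initial points $x^{-1},x^0,x^1$. A problem has *size at most $R$* if $\ell\le R$, $\|A0\|\le R$, and the ball $\{\|x\|\le R\}$ contains $C_1$ and the initial points.

For $\gamma_1\in(0,1)$ and $\gamma_2>0$, define
$$f(x)=\frac{\gamma_1}2\|(I-P_{C_1})x\|^2+\frac{\gamma_2}2\|(I-P_{C_2})F_2x\|^2,\qquad\operatorname{gap}(x)=\sup_{z\in\Gamma}\langle Ax,x-z\rangle.$$
The error $\mathcal E(x)=\max\{f(x),\operatorname{gap}(x)\}$ is nonnegative and vanishes exactly at the solutions of (VIP).

**Algorithm 3.1. Initialization.** Choose $\theta,\mu\ge0$ and $s>0$. Put $\alpha_k=k^{-s}$ and start with $k=1$.

**Step 1.** Compute $w^k=x^k-\alpha_kAx^k+\theta(x^k-x^{k-1})-\mu(x^{k-1}-x^{k-2})$.

**Step 2.** Compute $x^{k+1}=w^k-\nabla f(w^k)$. Increase $k$ by one and return to Step 1.

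This is (1) with $\theta_k=\theta$, $\delta_k=-\mu$ and $\gamma_{2,k}=\gamma_2$.

**Assumption 3.1.**

**(C1)** $(1+\theta)/3<\mu<1$.

**(C2)** $s\le1/2$.

**(C3)** $\|F_2\|\le\nu$ and $\gamma_1+\gamma_2\nu^2\le1/(1+\kappa)$, where $\nu>0$, and $\kappa\ge0$ is such that for all real $t$,
$$\Theta(t):=a+2(\mu-\theta)\cos t+2\mu\cos2t+2\kappa|1-\theta e^{\mathrm it}+\mu e^{2\mathrm it}|^2>0.$$

**Remark 3.1.** Under (C1) we have $m>0$ and $a>0$, and the roots of $z^2-\theta z+\mu$ lie in the open unit disc. Hence $\Theta>0$ for large $\kappa$, so (C3) holds for all sufficiently small $\gamma_1,\gamma_2$. If $(\theta+\mu)^2<4\mu(1-\mu)$, one may take $\kappa=0$, because $\Theta$ is then a quadratic in $\cos t$ with negative discriminant. For example, $\theta=0$, $\mu=1/2$ and $\gamma_1+\gamma_2\nu^2\le1$ are allowed.

Assumption 3.1 is in force for the rest of this subsection, and the problem has size at most $R$. The letter $K$ denotes varying positive constants that depend only on $R,\theta,\mu,\kappa,\gamma_1,s$. For $N\ge2$, set
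$$\varepsilon_N=N^{-\min\{s,\,1/2-s\}}\ \text{ if } s<\tfrac12,\qquad\varepsilon_N=(\log N)^{-1/2}\ \text{ if } s=\tfrac12.$$

**Lemma 3.1.** There are $c_0>0$ and a positive definite quadratic form $E_k(u)$ in $(u^k,u^{k-1},u^{k-2})$, depending only on $\theta,\mu,\kappa$, with the following property. If $\mathcal Lu^k=-p-b$ and $\langle b,u^{k+1}\rangle\ge\kappa\|b\|^2$, then
$$E_{k+1}(u)-E_k(u)+c_0\big(D_k(u)+\langle b,u^{k+1}\rangle\big)\le-2\langle p,u^k\rangle+K\|p\|^2.\tag{5}$$

*Proof.* By (4),
$$2\langle\mathcal Lu^k,u^{k+1}\rangle+2\kappa\|\mathcal Lu^k\|^2=\Phi_{k+1}-\Phi_k+Q,$$
where
$$Q=m\|\dot u^k\|^2-\mu\|\dot u^k-\dot u^{k-1}\|^2+2\langle\mathcal Lu^k,\dot u^{k+1}\rangle+2\kappa\|\mathcal Lu^k\|^2.$$
Write $Q=\sum_{i,l=0}^2Q_{il}\langle\dot u^{k+1-i},\dot u^{k+1-l}\rangle$ with a symmetric matrix. Its symbol $\sum Q_{il}\cos((i-l)t)$ equals $\Theta(t)$.

Let $3c_1=\min\Theta$, and factor $\Theta-3c_1$ by Lemma 2.3. The form $Q-c_1D_k-\|\sum_ip_i\dot u^{k+1-i}\|^2$ has zero symbol, so each diagonal of its matrix sums to zero. It therefore equals $P(\dot u^{k+1},\dot u^k)-P(\dot u^k,\dot u^{k-1})$ for some quadratic form $P$. With $E_k=\Phi_k+P(\dot u^k,\dot u^{k-1})$, we get
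$$E_{k+1}-E_k+c_1D_k\le2\langle\mathcal Lu^k,u^{k+1}\rangle+2\kappa\|\mathcal Lu^k\|^2.\tag{6}$$

To check positivity, extend any triple by the rule $\mathcal Lu=0$. The extension converges to some $u^\infty$, and (6) gives $E_k\ge c_1D_k+a\|u^\infty\|^2$. The right side vanishes only for the zero triple. Applied to real sequences, this shows that the $3\times3$ matrix of $E_k$ is positive definite.

Since $\|\mathcal Lu^k\|^2\le KD_k$, for small $c_0\le c_1/3$ we have
$$2\kappa\|\mathcal Lu^k\|^2\le\tfrac{c_1}3D_k+(2-2c_0)\kappa\|p+b\|^2\le\tfrac{c_1}3D_k+(2-c_0)\langle b,u^{k+1}\rangle+K\|p\|^2.$$
Also $-2\langle p,\dot u^{k+1}\rangle\le\frac{c_1}3D_k+K\|p\|^2$. Substituting both bounds in (6) proves (5). ∎

For the iterates, write
$$d^k=x^k-x^{k-1},\qquad g^{k+1}=\nabla f(w^k),\qquad\varphi_{k+1}=f(w^k)-\tfrac12\|g^{k+1}\|^2,\qquad\pi_k=\langle g^{k+1}-g^k,d^{k+1}\rangle.$$
The algorithm then reads
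$$v^k:=\mathcal Lx^k=-\alpha_kAx^k-g^{k+1}.\tag{7}$$

**Lemma 3.2.** For $i,k\ge2$ and $z\in\Gamma$,
$$0\le f(x^k)\le\varphi_k\le\langle g^k,x^k-z\rangle,\qquad\kappa\|g^k\|^2\le\langle g^k,x^k-z\rangle,\tag{8}$$
$$\pi_k\ge\kappa\|g^{k+1}-g^k\|^2,\qquad\langle g^{k+1},x^k-x^i\rangle\ge\varphi_k-\varphi_i-\pi_k.\tag{9}$$

*Proof.* By (C3), $\nabla f$ is $1/(1+\kappa)$-Lipschitz. The upper bound in Lemma 2.1 gives $f(x^k)\le\varphi_k$. Substituting $w^{k-1}=x^k+g^k$ in the lower bound gives
$$\Delta(i,k):=\varphi_i-\varphi_k-\langle g^k,x^i-x^k\rangle\ge\tfrac\kappa2\|g^i-g^k\|^2.$$
The same holds when either triple $(x,g,\varphi)$ is replaced by $(z,0,0)$, which yields (8). For (9), use
$$\pi_k=\Delta(k,k+1)+\Delta(k+1,k),\qquad\langle g^{k+1},x^k-x^i\rangle=\varphi_k-\varphi_i+\Delta(i,k+1)-\Delta(k,k+1).\qquad\blacksquare$$

Put
$$V_k=E_k(d)/\alpha_k^2,\qquad G_k=D_k(d)+\pi_k,\qquad\sigma_k=k^{2s-1}\le1.$$
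Thus $\alpha_k^2V_k$ is comparable to $\|d^k\|^2+\|d^{k-1}\|^2+\|d^{k-2}\|^2$.

**Lemma 3.3.** For $k\ge2$ we have $\|x^k\|\le K$, $V_k\le K$, $\varphi_k\le K\alpha_k$, and
$$V_{k+1}-V_k+c_0G_k/\alpha_k^2\le K\alpha_k^2(V_k+\sigma_k^2).\tag{10}$$

*Proof.* Fix $z\in\Gamma$. Apply (5) with $u^k=x^k-z$, $p=\alpha_kAx^k$ and $b=g^{k+1}$. By (8) and the boundedness of $C_1$,
$$\langle b,u^{k+1}\rangle\ge f(x^{k+1})\ge\tfrac{\gamma_1}4\|u^{k+1}\|^2-K.$$
Hence $(1+1/K)E_{k+1}(u)\le(1+K\alpha_k)E_k(u)+K$. Since $\alpha_k\to0$, this gives $\|x^k\|\le K$.

Next apply (5) with $u=d$, $b=g^{k+1}-g^k$ and
$$p=\alpha_k(Ax^k-Ax^{k-1})+(\alpha_k-\alpha_{k-1})Ax^{k-1}.$$
We have $|\alpha_k-\alpha_{k-1}|\le K\sigma_k\alpha_k^3$. Monotonicity and Lipschitz continuity of $A$ give
$$E_{k+1}(d)-E_k(d)+c_0G_k\le K(\alpha_k^2\|d^k\|^2+\sigma_k^2\alpha_k^4).$$
Dividing by $\alpha_{k+1}^2$ and using $0\le\alpha_{k+1}^{-2}-\alpha_k^{-2}\le1$ proves (10).

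Now $\alpha_k^2V_k\le K(\|d^{k+1}\|^2+G_k)$, and
$$\|d^{k+1}\|^2=\langle x^{k+1},d^{k+1}\rangle-\langle x^k,d^k\rangle-\langle x^k,d^{k+1}-d^k\rangle.$$
So for a large constant $\Lambda$, the sequence $W_k=V_k-\Lambda\langle x^k,d^k\rangle$ satisfies
$$W_{k+1}-W_k\le-\alpha_k^2V_k+K\alpha_k^2+K\big(G_k+\sqrt{G_k}\big)-c_0G_k/\alpha_k^2.$$
For $k\ge K$, the last two terms total at most $K\alpha_k^2$. Since $|W_k-V_k|\le K$, we obtain $W_{k+1}\le(1-\alpha_k^2)W_k+K\alpha_k^2$, and so $V_k\le K$. Finally, (7) gives $\|g^k\|\le K\alpha_k$, and (8) gives $\varphi_k\le K\alpha_k$. ∎

**Proposition 3.1.** For all $N\ge2$, $V_N\le K\varepsilon_N^2$.

*Proof.* Let $c\in(0,1)$ be a small constant, fixed at the end. The constants $K$ do not depend on $c$, while $K_c$ may. Assume $N\ge K_c$ and write $\varepsilon=\varepsilon_N$.

*Step 1: choice of scales.* Let $M$ be the largest integer with $\sum_{k=M}^{N-1}\alpha_k^2\ge1/(4\varepsilon^2)$. This sum is then at most $K/\varepsilon^2$. Define
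$$\Xi=\sum_{k=1}^N\sigma_k^2\alpha_k^2\ge1,\qquad n=\lceil\Xi/\varepsilon^2\rceil,\qquad j=\lceil c\sqrt n\rceil,\qquad M'=M-j-2.$$
If $s<1/2$, then $M\ge\lfloor3N/4\rfloor$, $\Xi\le K$, $\alpha_N\le\varepsilon$ and $\sigma_N\le\varepsilon^2$. If $s=1/2$, then $M\ge\lfloor N^{3/4}\rfloor$ and $\Xi\le K\log N$. In both cases $n=o(M)$ and
$$\varepsilon_{M'}\le2\varepsilon,\qquad n\alpha_M^2\Xi\le K,\qquad\sigma_M\sqrt n\,\alpha_M\Xi\le K\varepsilon^2.\tag{11}$$
Moreover $j\le2c\sqrt n<n$, and $\alpha_{k-j-4}\le2\alpha_k$ for $k\ge M$.

Put
$$X=\sum_{k=M}^{N-1}\|d^k\|^2,\qquad\bar V=\max_{M'\le k\le N}V_k,\qquad h_k=\max_{k-j-1\le i\le k+1}\|d^i-d^k\|.$$
Summing (10), and using $V_k\le K$ for the indices up to $M+1$, gives
$$\sum_{k=M'}^{N-1}G_k/\alpha_k^2\le K(X+\Xi).\tag{12}$$
Since $h_k^2\le(j+2)\sum_{i=k-j-1}^kG_i$, for $M\le l<N$ we have
$$\sum_{k=l}^{N-1}\frac{h_k^2}{\alpha_k^2}\le Kj^2\sum_{i=l-j-1}^{N-1}\frac{G_i}{\alpha_i^2}.\tag{13}$$
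In particular,
$$Z:=\sum_{k=M}^{N-1}h_k^2\le Kj^2\alpha_M^2(X+\Xi)\le Kc^2(1+X).\tag{14}$$

*Step 2: comparison at lag $j$.* Let $u^k=(x^k-x^{k-j})/j$, the mean of the last $j$ increments. For $M\le k<N$, let $\rho_k=\alpha_{k-j}/\alpha_k-1\in(0,1]$. By (7), the inequality $\langle Ax^k-Ax^{k-j},u^k\rangle\ge0$ becomes
$$\big\langle(1+\rho_k)(v^k+g^{k+1})-v^{k-j}-g^{k-j+1},\,u^k\big\rangle\le0.$$
We have $v^k-v^{k-j}=j\mathcal Lu^k$. Applying (9) to both gradients gives
$$\langle\mathcal Lu^k,u^k\rangle\le\frac{2(\pi_k+\pi_{k-j})}{j^2}-\frac{\rho_k}j\langle v^k,u^k\rangle-\frac{\rho_k}j(\bar\varphi_{k+1}-\bar\varphi_k),$$
where $\bar\varphi_k=j^{-1}\sum_{i=k-j}^{k-1}\varphi_i\ge0$.

Insert this in (4), noting that $\dot u^k=(d^k-d^{k-j})/j$. With $U_k=\Phi_k(u)/\alpha_{k-1}^2$ and $t_k=2\rho_k/(j\alpha_k^2)$, we obtain
$$U_{k+1}-U_k+m\frac{\|\dot u^k\|^2}{\alpha_k^2}\le\frac{4(G_k+G_{k-j})}{j^2\alpha_k^2}-t_k(\bar\varphi_{k+1}-\bar\varphi_k)+e_k,\tag{15}$$
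where
$$e_k=(\alpha_k^{-2}-\alpha_{k-1}^{-2})\Phi_k(u)-t_k\langle v^k,u^k\rangle.$$

We bound the sum of each term on the right of (15) over any subinterval of $[M,N)$.

- By (12) and the definitions of $j$ and $n$, the first term contributes at most $K_c\varepsilon^2(1+X)$.
- The sequence $t_k=\frac2jk^{2s}\big((1-j/k)^{-s}-1\big)$ is a series in the powers $k^{2s-r}$, $r\ge1$, with positive coefficients. By (C2) it is nonincreasing. Summation by parts bounds the second contribution by $t_M\max_k\bar\varphi_k\le K\sigma_M\alpha_M\le K\varepsilon^2$.
- Both $t_k$ and $\alpha_k^{-2}-\alpha_{k-1}^{-2}$ equal $2s\sigma_k(1+O(j/k))$. The vectors $u^k,u^{k-1},u^{k-2},d^{k\pm1}$ lie within $h_k$ of $d^k$. Thus both $\Phi_k(u)$ and $\langle v^k,u^k\rangle$ equal $a\|d^k\|^2+O(\|d^k\|h_k+h_k^2)$. The leading terms of $e_k$ cancel, and (11) and (14) give
$$\sum|e_k|\le K\sigma_M\Big(\frac jMX+\sqrt{XZ}+Z\Big)\le K\sigma_Mj\alpha_M(X+\Xi)\le K\varepsilon^2(1+X).$$

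By Lemma 3.3, $\|\dot u^k\|+\|\dot u^{k-1}\|\le K\alpha_k/j$. Hence $\big|\Phi_k(u)-a\|u^k\|^2\big|\le\frac a2\|u^k\|^2+K\alpha_k^2/j^2$. Summing (15) therefore yields, for $M\le l\le l'\le N$,
$$\frac{\|u^{l'}\|^2}{\alpha_{l'}^2}+\sum_{k=l}^{l'-1}\frac{\|\dot u^k\|^2}{\alpha_k^2}\le K\frac{\|u^l\|^2}{\alpha_l^2}+K_c\varepsilon^2(1+X).\tag{16}$$

*Step 3: the average speed.* In this step all sums run over $M\le k<N$. We have $\|d^k\|^2\le2\langle d^k,u^k\rangle+h_k^2$ and
$$\langle d^k,u^k\rangle=\langle x^k,u^k\rangle-\langle x^{k-1},u^{k-1}\rangle-\langle x^{k-1},\dot u^k\rangle.$$
Consequently $X\le K+K\sum\|\dot u^k\|+Z$. Take $c$ so small that (14) gives $Z\le(1+X)/2$. The Cauchy–Schwarz inequality and (16), with $l=M$ and $l'=N$, then give
$$X\le K+K_c\big(\bar V/\varepsilon^2+1+X\big)^{1/2}.$$
It follows that
$$\varepsilon^2(1+X)\le K_c\big(\varepsilon^2+\varepsilon\sqrt{\bar V}\big).\tag{17}$$

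Also $\sum\|u^k\|^2\le2X+2Z\le K(1+X)$. By (11), the weights $\alpha_k^2$ with $M\le k<N-n$ total at least $1/(8\varepsilon^2)$. So some $l$ in that range has $\|u^l\|^2/\alpha_l^2\le K\varepsilon^2(1+X)$. By (16) and (17),
$$\|u^k\|^2/\alpha_k^2\le K_c\big(\varepsilon^2+\varepsilon\sqrt{\bar V}\big)\qquad(N-n\le k\le N).\tag{18}$$

*Step 4: the last iterate.* Summing (10) and using (11) gives $\sum_{i=N-n-j-1}^{N-1}G_i/\alpha_i^2\le K(\bar V+\varepsilon^2)$. By (13), some $k\in[N-n,N)$ satisfies $h_k^2/\alpha_k^2\le Kc^2(\bar V+\varepsilon^2)$.

For this $k$ we have $V_k\le K(\|u^k\|^2+h_k^2)/\alpha_k^2$. Iterating (10) at most $n$ times gives $V_N\le K(V_k+\varepsilon^2)$, again by (11). Together with (18),
$$V_N\le Kc^2\bar V+K_c\big(\varepsilon^2+\varepsilon\sqrt{\bar V}\big).$$
Fix $c$ with $Kc^2\le1/16$. Young's inequality then gives $V_N\le\bar V/8+K\varepsilon_N^2$.

Let $B_N=\max_{2\le k\le N}V_k/\varepsilon_k^2$. By (11), $\bar V\le4B_N\varepsilon_N^2$, so $V_N/\varepsilon_N^2\le B_N/2+K$ for large $N$. Lemma 3.3 gives the same bound for the remaining $N$. Hence $B_N\le B_N/2+K$, which proves the claim. ∎

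**Theorem 3.1.** *Under Assumption 3.1, for every problem of size at most $R$ and all $N\ge2$, Algorithm 3.1 satisfies*
$$f(x^N)\le KN^{-s},\qquad\operatorname{gap}(x^N)\le K\varepsilon_N.$$
*In particular $\mathcal E(x^N)\le K\varepsilon_N$. The sequence is bounded, and all its weak cluster points solve (VIP). It converges weakly if the solution is unique, and strongly if $A$ is strongly monotone.*

*Proof.* By Proposition 3.1, (7) and Lipschitz continuity,
$$\|Ax^N+g^N/\alpha_{N-1}\|\le K\varepsilon_N.\tag{19}$$
Take the inner product with $x^N-z$ for $z\in\Gamma$, and use (8):
$$\langle Ax^N,x^N-z\rangle+f(x^N)/\alpha_{N-1}\le K\varepsilon_N.$$
The first term is at least $-K$ and the second is nonnegative, so both estimates follow.

A weak cluster point $\hat x$ lies in $\Gamma$, because $f$ is weakly lower semicontinuous. For $z\in\Gamma$, monotonicity gives $\langle Az,x^N-z\rangle\le K\varepsilon_N$. Thus $\hat x$ solves (VIP) by Lemma 2.2.

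If $A$ is $\eta$-strongly monotone, the solution $x^*$ is unique and $x^N\rightharpoonup x^*$. Then
$$\eta\|x^N-x^*\|^2\le K\varepsilon_N-\langle Ax^*,x^N-x^*\rangle\to0.\qquad\blacksquare$$

### 3.2. Lower bounds and counterexamples

Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$, and let $\mathbb D_\rho$ be the closed disc of radius $\rho$ about $0$. Put $A_\rho=J+I-P_{\mathbb D_\rho}$. This operator is monotone and $2$-Lipschitz, and it equals $J$ on $\mathbb D_\rho$.

For a positive multiple of $J$ or $A_\rho$, the variational inequality over any disc about $0$ has the unique solution $0$. Indeed, a point $x\ne0$ is excluded by the test point $z=-Jx$.

In the planar examples we take $C_2=H_2$ and $F_2=0$, so that $\Gamma=C_1$.

**Theorem 3.2.** *(i) Let Assumption 3.1 hold and let $R\ge2$. For all large $N$, the supremum of $\mathcal E(x^N)$ over problems of size at most $R$ with $\|F_2\|\le\nu$ lies between $\varepsilon_N/K$ and $K\varepsilon_N$.*

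*(ii) Let $\theta,\mu\ge0$, $s>0$, $\gamma_1\in(0,1)$ and $\gamma_2>0$. If (C1) or (C2) fails, there is a problem in $\mathbb R^2$ for which Algorithm 3.1 has $\mathcal E(x^k)\not\to0$.*

*Proof.* (i) The upper bound is Theorem 3.1. We give two examples for the lower bound.

First take $H_1=H_2=\mathbb R$, $C_1=[-1,1]$, $C_2=\{0\}$, $A\equiv-1$ and $F_2=\sqrt{\alpha_N/\gamma_2}$, with initial points $0$. For large $N$ we have $\|F_2\|\le\nu$. The constant in (19) is uniform, so $f'(w^{N-1})=g^N=(1+o(1))\alpha_N$. Since $f'(2/3)=2\alpha_N/3$, we get $w^{N-1}>2/3$ and $x^N\ge1/2$. Thus
$$f(x^N)\ge N^{-s}/8.\tag{20}$$

Next take $C_1=\mathbb D_2$, $A=\omega J$, and $x^{-1}=x^0=x^1$ of norm one. Choose $\omega>0$ with $\omega^2\sum_{k\le N}\alpha_k^2=c$, where $c>0$ is small. We claim that the solution of $\mathcal Lx^k=-\omega\alpha_kJx^k$ satisfies $1/2\le\|x^k\|\le2$ for $k\le N$. It then coincides with the iterates of the algorithm.

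Suppose the claim holds before index $k$. The recursion $d^{i+1}=\theta d^i-\mu d^{i-1}-\omega\alpha_iJx^i$ is stable, so $\sum_{i\le k}\|d^i\|^2\le Kc$. The left side of (4) vanishes, so $|\Phi_k(x)-a|\le Kc$. Also $\big|\Phi_k(x)-a\|x^k\|^2\big|\le K\sqrt c$. For small $c$ this closes the induction. Therefore
$$\operatorname{gap}(x^N)=2\omega\|x^N\|\ge\Big(c\Big/\sum_{k\le N}k^{-2s}\Big)^{1/2}.\tag{21}$$
Use (20) when $s\le1/4$ and (21) when $s\ge1/4$.

(ii) If (C1) holds and $s>1/2$, repeat the second example with $\omega^2\sum_{k\ge1}\alpha_k^2=c$. Then $\operatorname{gap}(x^k)\ge\omega$ for all $k$.

Suppose (C1) fails. Take $C_1=\mathbb D_1$ and $A=J$, so that $\operatorname{gap}(x)=\|x\|$. Assume that $x^k\to0$ for all initial points.

Let the state consist of the last three iterates if $\mu>0$, the last two if $\mu=0<\theta$, and the last one otherwise. Since $\gamma_1<1$, the map $I-\nabla f$ is a homeomorphism. Hence each iteration is a homeomorphism of the state space.

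The closed sets of initial states defined by $\sup_{k\ge l}\|w^k\|\le1$, for $l=1,2,\dots$, cover that space. By Baire's theorem one of them has interior. So an open set of states at some time $l$ generates solutions of $\mathcal Lx^k=-\alpha_kJx^k$, $k\ge l$, that tend to zero. By linearity, all solutions of this recursion tend to zero.

If $\mu\ge1$, this is impossible, because each step matrix has determinant $\mu^2\ge1$. Otherwise $m\le0$, and (4) shows that $\Phi_k(x)$ is nondecreasing. Take $\|x^l\|=1$ and $x^{l-1}=x^{l-2}=tx^l$. For small $t>0$,
$$\Phi_l(x)=1-(\theta-\mu)t^2-(1-t)^2>0.$$
This contradicts $x^k\to0$. ∎

We now turn to the two features of [3] that Algorithm 3.1 omits.

**Proposition 3.2.** Let $\alpha_k\in(0,1)$ and $\eta_k>0$, with $\alpha_k\to0$ and $\eta_k/\alpha_k\to0$. There is a problem in $\mathbb R^2$ with unique solution $0$ on which every sequence obeying (1) and (2) satisfies $\|x^k\|\ge2$ for all $k$. The same holds for Algorithm 3.1 of [3], whatever its remaining parameters.

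*Proof.* Fix a small absolute constant $\tau>0$. Choose $k_0$ such that $\alpha_k\le\tau$ and $\eta_k\le\tau\alpha_k$ for $k\ge k_0$. Consider first the iteration
$$x^{k+1}=x^k-\alpha_kA_\rho x^k+e^k,\qquad e^k=\theta_kd^k+\delta_kd^{k-1},\qquad\|e^k\|\le2\eta_k.$$
Start from three equal points of norm $5+2\sum_{k\le k_0+2}\eta_k$. Choose $\rho\ge5$ so large that $x^k\in\mathbb D_\rho$ for $k\le k_0+2$, for all admissible $e^k$. Since $\|(I-\alpha_kJ)x\|\ge\|x\|$, these iterates have norm at least $5$.

For $k\ge k_0$ we have $\|d^{k+1}\|\le2\tau(\|x^k\|+1)$. If also $\|x^k\|\ge2\rho$, then $\|x^{k+1}\|\le(1-\alpha_k/4)\|x^k\|+2\eta_k\le\|x^k\|$. So the sequence stays in $C_1:=\mathbb D_{3\rho}$. With this $C_1$ all feasibility steps are inactive, and both (1) and the algorithm of [3] reduce to the iteration above.

Suppose $l'$ is the first index with $\|x^{l'}\|<2$. Let $l<l'$ be the last index with $\|x^l\|\ge4$, so that $l\ge k_0+2$. For small $\tau$, the bound on the increments gives $\|x^{l-2}\|\ge3$ and $2\le\|x^k\|\le5$ for $l-2\le k<l'$. In this range
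$$\alpha_k\le\|d^{k+1}\|\le6\alpha_k,\qquad r_k:=\frac{|\langle d^{k+1},x^k\rangle|}{\alpha_k}=\frac{|\langle e^k,x^k\rangle|}{\alpha_k}\le10\tau.$$

For $l\le k<l'$, (2) gives $|\theta_k|\le\tau\alpha_k/\alpha_{k-1}$ and $|\delta_k|\le\tau\alpha_k/\alpha_{k-2}$. Writing $x^k=x^{k-1}+d^k=x^{k-2}+d^{k-1}+d^k$, we get
$$r_k\le\tau(r_{k-1}+r_{k-2}+72\alpha_{k-1}+36\alpha_{k-2}).$$
Taking $\ell^2$ norms over $l-2\le k<l'$ yields $\|r\|_2\le K\tau(1+\|\alpha\|_2)$ with an absolute constant $K$. Hence, for small $\tau$,
$$\|x^{l'}\|^2-\|x^{l-2}\|^2\ge\|\alpha\|_2^2-2\|\alpha\|_2\|r\|_2\ge-1.$$
The left side is less than $-5$, a contradiction. ∎

**Proposition 3.3.** Let (C1) and (C2) hold and let $\gamma_1\in(0,1)$. In each case below there is a finite-dimensional problem with unique solution $0$ on which $\|x^k\|\ge1/2$ for all $k$.

(i) Algorithm 3.1 is run with $\gamma_2\|F_2\|^2=1+\tau$, for any sufficiently small $\tau>0$.

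(ii) In Algorithm 3.1, $\gamma_2$ is replaced by (3), with any $q\in(0,1)$ such that $q\le1/(1+\kappa)$, where $\kappa\ge0$ makes $\Theta$ positive.

In particular, the bound $1$ in (C3) for $\kappa=0$ cannot be increased.

*Proof.* (i) Write $x=(u,y)\in\mathbb R^2\times\mathbb R^2$, and take
$$Ax=\omega(A_1u+By,\,-Bu),\qquad F_2x=\sqrt\lambda\,y,\qquad C_2=\{0\},\qquad\gamma_2\lambda=1+\tau.$$
The operator $A$ is monotone and Lipschitz. Start from three equal points with $\|u\|=1$ and $y=0$. We analyse the iteration without the $C_1$ term and show that it is bounded. A ball $C_1$ about $0$ containing all $w^k$ then makes that term inactive.

We have $y^{k+1}=-\tau_kw_y^k$ with $\tau_k=\tau$, where $w_y^k$ is the $y$-component of $w^k$. For use in (ii), we allow any $\tau_k\in[\tau/2,\tau]$. Put $\beta_k=\omega\alpha_k$ and assume $B^2\omega\le1$. Below, $K$ is independent of $\tau$, $B$ and $\omega$.

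Suppose $1/2\le\|u^i\|\le3$ for $i\le k$. Since
$$w_y^i=(1+\theta)y^i-(\theta+\mu)y^{i-1}+\mu y^{i-2}+B\beta_iu^i,$$
induction gives, for small $\tau$ and $i\le k$,
$$\|w_y^i\|\le4B\beta_i,\qquad\|w_y^i-B\beta_iu^i\|\le K\tau B\beta_i.\tag{22}$$
Then $\mathcal Lu^i=-\beta_i(A_1u^i+By^i)$ has norm at most $K\beta_i$, and stability gives $\|\dot u^{i+1}\|\le K\beta_i$. For small $\tau,\omega$ and $2\le i\le k$, it follows that
$$\tau B\beta_i/10\le-\langle y^i,u^i\rangle\le K\tau B\beta_i.$$
By (4),
$$\Phi_{i+1}(u)-\Phi_i(u)\ \begin{cases}\ge(\tau B^2/5-K)\beta_i^2&\text{if }\|u^i\|\le1,\\ \le-4\beta_i+K(1+\tau B^2)\beta_i^2&\text{if }\|u^i\|\ge2.\end{cases}$$

Choose $B$ large and then $\omega$ small. Then $\Phi_i(u)$ does not decrease while $\|u^i\|\le1$ and does not increase while $\|u^i\|\ge2$. Both $\|\dot u^i\|$ and $\big|\Phi_i(u)-a\|u^i\|^2\big|$ are at most $K\omega$ for $i\le k+1$. Hence $1-K\omega\le\|u^{k+1}\|^2\le4+K\omega$, which closes the induction.

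(ii) Keep $\tau,B,\omega$ from (i) and add a real coordinate $t$. Let the $t$-component of $A$ be the constant $-\omega\Lambda$. Put $F_2x=(\sqrt\lambda\,y,t)$ with $\lambda=(1+\tau)/q$, and $C_2=\{0\}$. Rule (3) becomes
$$\gamma_{2,k}=q(1-\zeta_k),\qquad0\le\zeta_k\le\lambda^2\|w_y^k\|^2/|w_t^k|^2.\tag{23}$$
If $\zeta_k\le\tau/4$, then $\tau_k=\lambda\gamma_{2,k}-1$ lies in $[\tau/2,\tau]$. Measured in units of $\omega\Lambda$, the new coordinate obeys
$$\hat w^k=(1+\theta)t^k-(\theta+\mu)t^{k-1}+\mu t^{k-2}+\alpha_k,\qquad t^{k+1}=(1-q+q\zeta_k)\hat w^k.$$

First let $\zeta_k\equiv0$. The homogeneous recursion is stable, by (5) with $p=0$ and $b=q\hat w^k$. Thus $\hat w^k/\alpha_k\to1/q$. Since $\mu(1-q)\ne0$, each $\hat w^k$ is a nonconstant affine function of the initial triple. Choose a triple for which none of them vanishes. Then $|\hat w^k|\ge2c\alpha_k$ for some $c>0$ and all $k$.

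By stability and induction, there is $\bar\zeta\in(0,\tau/4]$ with the following property. If $\zeta_i\le\bar\zeta$ for all $i<k$, then $\hat w^k$ differs from its unperturbed value by at most $c\alpha_k$. In that case (22) and (23) give $\zeta_k\le16\lambda^2B^2/(c\Lambda)^2$, which is at most $\bar\zeta$ for large $\Lambda$. So $\zeta_k\le\bar\zeta$ for all $k$. The new coordinate is bounded, and the argument of (i) applies. ∎

## 4. Conclusion

When $C_1$ is bounded, the iteration underlying [3] can handle every monotone Lipschitz operator, but neither the inertial safeguard nor the self-adaptive step can be kept. With constant coefficients $\theta,\mu\ge0$, small constant feasibility steps and $\alpha_k=k^{-s}$, the last-iterate error vanishes on every problem exactly when $(1+\theta)/3<\mu<1$ and $s\le1/2$. The negative second inertial term is therefore necessary in this family. The best worst-case order within the family is $N^{-1/4}$, attained at $s=1/4$. We have not proved convergence of the whole sequence when (VIP) has several solutions.
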